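\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Alias-free renewal sampling can hide a trend in the mean:\\ a negative answer to the Newman--Schwartz--Shapiro\\ generator problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trend $m$ sampled at renewal times $\tau_n$ produces the mean responses $\E m(\tau_n)$. These determine every bounded trend, almost everywhere, exactly when the density of the gaps generates the convolution algebra $L^1(0,\infty)$, or $\ell^1$ in discrete time. For this, the Laplace transform of the gaps must be one-to-one on the closed half-plane (the closed disc in discrete time). Newman, Schwartz and Shapiro proved in 1963 that this condition suffices when the image has rectifiable boundary. We show that it does not suffice in general, in either algebra. Our gap laws have infinite mean and are arbitrarily close in total variation to an exponential or geometric law. Their transform is one-to-one, yet every continuous trend vanishing at the origin is a locally uniform limit of continuous trends that tend to zero at infinity and have all mean responses equal to zero. The derivative of the transform lies in every Hardy space $H^p$ with $p<1$, whereas rectifiability is the case $p=1$.
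\end{abstract}

\vskip0.3cm

{\bf 2020 AMS Classification Numbers:} 60K05; 62M10; 43A20; 46J15; 30C55.

\section{Introduction}

One of the oldest reasons for observing a process at random times is to avoid aliasing. Shapiro and Silverman \cite{SS} found that jittered sampling is not enough for this purpose, while renewal sampling can be. If the characteristic function of the gaps is one-to-one, then the covariance of a stationary process is determined by that of the sampled sequence (see also \cite{Be}). For Poisson times, Kingman \cite{Ki} showed that the whole law of a stochastically continuous process can be recovered.

Both schemes are also used in regression. Roa, Torres and Tudor \cite{RTT} obtained the limit distribution of the least squares estimator of a linear trend with Brownian increment noise, under jittered and under Poisson sampling. Araya et al.\ \cite{Ar} proved consistency for long memory noise. For a linear trend the two schemes behave alike. For a trend of unknown shape the question of aliasing comes back, and it precedes any question about estimators.

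We consider the model
\begin{equation}\label{model}
Y_{\tau_n}=m(\tau_n)+\xi_n,\qquad n=1,2,\ldots,
\end{equation}
where $m$ is bounded, the $\tau_n$ are renewal times with gap density $g$, and the errors are centered given the times. If the times are not recorded, the regression of the responses on their index is the sequence
\begin{equation}\label{means}
\E\big[\E[Y_{\tau_n}\mid\tau]\big]=\E m(\tau_n)=\int m(t)\,g^{*n}(t)\,dt .
\end{equation}
For which $g$ does this sequence determine $m$? By duality, it does so exactly when the powers $g^{*n}$ span a dense subspace of $L^1$, that is, when $g$ is a \emph{generator} of the convolution algebra.

It is necessary that the Laplace transform of $g$ be one-to-one up to the boundary, and this condition already rules out aliasing of covariances. Newman, Schwartz and Shapiro \cite{NSS} proved that it is sufficient, in $L^1(0,\infty)$ and in $\ell^1$, provided the boundary of the image is rectifiable. Their work left open whether injectivity alone is enough. In $\ell^1$ the question reads as follows: if an absolutely convergent power series $\varphi$ is one-to-one on the closed unit disc, are the polynomials in $\varphi$ dense among all such series? Further sufficient conditions were given by Newman \cite{Ne} and Hedberg \cite{He}. Hedberg's condition on the coefficients is only logarithmically stronger than the bound $\sum n|g(n)|^2<\infty$, which injectivity itself guarantees. To our knowledge the general question has remained open.

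We answer it negatively in both algebras, and with probability densities (Theorem \ref{main} and Corollary \ref{cor}). The resulting renewal schemes are alias-free for every stationary covariance. Nevertheless, on any bounded interval, the line $at$ is uniformly close to a continuous bounded trend for which all the numbers \eqref{means} vanish. The examples also show that the hypothesis of \cite{NSS} is sharp in the scale of Hardy spaces. Their gaps have infinite mean, which is unavoidable in discrete time.

The construction adds to an exponential density a succession of remote trains of spikes. These allow the derivative $P'(g)$ of a convolution polynomial to be read from the tail of $P(g)$, while the image of the transform only grows thin disjoint fingers. The idea that convolution norms detect derivatives under sparse perturbations comes from the theory of operating functions \cite{HKKR}; see \cite{Ni} for related effects in $\ell^1$ and \cite{CNW} for tails of functions of a probability law. A relative of our result in the two-sided algebra is the failure of the Stone--Weierstrass property, due to Katznelson and Rudin \cite{KR}. Our proofs do not use the theorems of these papers. The difficulty here is to obtain the effect with a single function that stays positive and has a one-to-one transform.

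Section 2 introduces the sampling times and their transform. Section 3 describes one step of the construction. In Section 4 we iterate it and prove the main theorem. The proofs for Section 3 are in the Appendix.

\section{Preliminaries}

\subsection{Random times}

We treat two settings together.

\begin{enumerate}
\item {\bf Continuous time (CT).} $\Sb=(0,\infty)$ and $dt$ is Lebesgue measure.
\item {\bf Discrete time (DT).} $\Sb=\{1,2,\ldots\}$ and $dt$ is counting measure.
\end{enumerate}

Let $\tau_0=0$ and let the gaps $\tau_n-\tau_{n-1}$ be independent with density $g$ on $\Sb$. A bounded Borel function $m$ on $[0,\infty)$ is \emph{invisible} if $\E m(\tau_n)=0$ for all $n\ge1$. Let $\mathcal B(g)$ be the closed linear span of the $g^{*n}$, $n\geq1$, in $L^1(\Sb)$. By the Hahn--Banach theorem, all invisible trends vanish almost everywhere on $\Sb$ if and only if $\mathcal B(g)=L^1(\Sb)$.

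The two schemes of \cite{RTT} are easily settled. For Poisson times of rate $N$ and $|w|<1$,
$$\sum_{n\ge0}w^n\,\E m(\tau_{n+1})=N\int_0^\infty e^{-N(1-w)t}m(t)\,dt,$$
so every invisible trend vanishes almost everywhere. For jittered times $n/N+\nu_n$ with symmetric $\nu_n$, the trend $\sin(2\pi Nt)$ has all its mean responses equal to zero.

\subsection{The transform of the gaps}

For $f\in L^1(\Sb)$ put $\hat f(s)=\int_\Sb e^{-st}f(t)\,dt$. This function is continuous on
$$\Delta=\{\re s\ge0\}\cup\{\infty\},$$
where $\hat f(\infty)=0$ and, in DT, $s$ is taken modulo $2\pi i$. We identify $\Delta$ with the closed unit disc through
$$z=\frac{1-s}{1+s}\quad\text{(CT)},\qquad\qquad z=e^{-s}\quad\text{(DT)}.$$
A prime on a transform denotes the derivative in $s$. Note that $|dz/ds|\le2$. We write $d(s)=\min(1,|s|)$, where in DT $|s|$ means the distance to $2\pi i\mathbb Z$. If $z_\theta$ corresponds to the boundary point $i\theta$, then $d(s-i\theta)$ and $|z-z_\theta|$ are comparable, with constants depending on $\theta$.

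If $\hat g(s)=\hat g(s')$ for two different points of $\Delta$, then $e^{-st}-e^{-s't}$ is invisible (read $e^{-\infty t}=0$). So a generator has a one-to-one transform. The theorem of \cite{NSS} gives the converse when the boundary curve is rectifiable, that is, when $d\hat g/dz$ belongs to the Hardy space $H^1$ of the disc.

Injectivity also gives the alias-free property of \cite{SS}. Indeed, a stationary process with spectral measure $\mu$, independent of the times, has sampled covariances $\int\hat g(i\omega)^n\mu(d\omega)$, $n\geq0$. These determine $\mu$, because real parts of polynomials are dense in the real continuous functions on a Jordan curve (Walsh's theorem).

We call $g\in L^1(\Sb)$ \emph{regular} if it is strictly positive, bounded and continuous, and if $\varphi=\hat g$, as a function of $z$, is analytic near the closed disc and is one-to-one with nonzero derivative on the closed disc. We do not require $\|g\|_1=1$. For regular $g$ there is $c(g)>0$ such that
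\begin{equation}\label{reg}
|\varphi(s)-\varphi(s')|\ge c(g)|z-z'|,\qquad\text{and}\qquad |\varphi(s)|<\varphi(0)\ \text{ for } s\in\Delta\setminus\{0\}.
\end{equation}
The second inequality uses only the strict positivity of $g$.

Finally, let $K(s)=1/s$ in CT and $K(s)=1/(e^s-1)$ in DT. For $N>0$ the exponential, respectively geometric, density
\begin{equation}\label{g1}
g_1(t)=e^{-Nt}/K(N)
\end{equation}
is regular, since its transform is a M\"obius function of $z$ with pole outside the closed disc.

\section{Perturbation of the gap density}

\subsection{Perturbations that keep the transform one-to-one}

For $L\ge2$ define $\kappa_L(t)=\frac1L\int_{e^{-L}}^1e^{-ut}\,du$ and $q_L=\hat\kappa_L$. Explicitly,
$$q_L(s)=\frac1L\log\frac{s+1}{s+e^{-L}}\quad\text{(CT)},\qquad q_L(s)=\frac1L\log\frac{1-e^{-s-1}}{1-e^{-s-e^{-L}}}\quad\text{(DT)}.$$
We have $0<\kappa_L\le1/L$ and $|q_L|\le q_L(0)=\|\kappa_L\|_1\le1$ on $\Delta$. The explicit formulas give
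\begin{align}
q_L(s)&=\frac1L\log\frac1{\max(d(s),e^{-L})}+O\Big(\frac1L\Big)\quad\text{uniformly on }\Delta,\label{q1}\\
q_L'(s)&=\frac{K(s+1)-K(s+e^{-L})}L\quad\text{for }\re s>-e^{-L},\label{q2}\\
\Big|\frac d{dz}\,q_L(s-i\theta)\Big|&\le\frac{C_\theta}{L\,|z-z_\theta|}\quad\text{on }\Delta.\label{q3}
\end{align}
By \eqref{q1}, adding $b\,e^{i\theta t}\kappa_L(t)$ to $g$ attaches to the image of $\varphi$ a thin finger along the segment $\varphi(i\theta)+[0,1]b$. We now say which segments are allowed.

Let $g$ be regular and put $a_\theta=-\varphi'(i\theta)$. This is an outward normal to $\varphi(\Delta)$ at $\varphi(i\theta)$. Let $\Theta$ be a finite set of frequencies such that the points $i\theta$ are distinct and nonzero in $\Delta$. A family of complex numbers $(b_\theta)_{\theta\in\Theta}$ is \emph{admissible} for $g$ if
\begin{itemize}
\item $\re(b_\theta/a_\theta)>0$ for each $\theta$;
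\item the segments $I_\theta=\varphi(i\theta)+[0,1]b_\theta$ are pairwise disjoint and lie in $\{|w|<\varphi(0)\}$;
\item $I_\theta$ meets $\varphi(\Delta)$ only at its base $\varphi(i\theta)$.
\end{itemize}

\begin{lemma}\label{short}
Let $g$ and $\Theta$ be as above, and let $e_\theta$ be unit complex numbers with $\re(e_\theta/a_\theta)>0$. There is $\ell>0$ such that the following holds. A finite family $(b_\omega)$ is admissible whenever, for each of its frequencies $\omega$, there is $\theta\in\Theta$ with $|\omega-\theta|\le\ell$ and $b_\omega\in(0,\ell]e_\theta$.
\end{lemma}

It is important that $\ell$ does not depend on the size of the family.

\begin{lemma}\label{finger}
Let $g$ be regular, and let $(b_\theta)_{\theta\in\Theta\cup\Theta'}$ be admissible, with $\Theta\cap\Theta'=\emptyset$. Let $b_0>0$ and suppose that
$$B(t)=b_0+\sum_{\theta\in\Theta}b_\theta e^{i\theta t}\ge0\qquad\text{for all real }t.$$
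Then, for all large $L$, the function $g+B\kappa_L$ is regular and $(b_\theta)_{\theta\in\Theta'}$ is admissible for it. Its transform $\varphi_L$ satisfies $-\varphi_L'(i\theta)=b_\theta e^L/L+O(1)$ for $\theta\in\Theta$.
\end{lemma}

\subsection{Reading a derivative from the tail}

For $f\in L^1(\Sb)$ and a polynomial $P(w)=\sum p_nw^n$, let $P(f)=\sum p_nf^{*n}$, where $f^{*0}$ is the unit mass at $0$. We write $\langle\psi,P(f)\rangle$ for the integral of $\psi$ against this measure. Let $C_0$ be the space of continuous functions on $[0,\infty)$ that tend to zero at infinity, with the supremum norm. We use this same space in DT.

For $R\ge1$ put $Z_R=\{s\in\mathbb C:\re s\ge1/R,\ |s|\le R\}$. Let $\T_R\subset C_0$ be the set of functions
$$\psi(t)=\int_{Z_R}e^{-st}\gamma(ds)\quad\text{with}\quad\|\psi\|_\infty\le1,$$
where $\gamma$ is a complex measure of total variation at most $R$. For such a function,
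\begin{equation}\label{pair}
\langle\psi,P(f)\rangle=\int_{Z_R}P(\hat f(s))\,\gamma(ds).
\end{equation}

\begin{lemma}\label{period}
For every $R\ge1$ there is $A\ge1$ with the following property. Let $0<\eta<1$ and $0<x\le\eta/(4R^2)$. Then there are $\alpha>0$, with $\alpha/\pi$ irrational, and an integer $J\ge2$ such that every $\psi\in\T_R$ has coefficients $(c_j)_{0<|j|<J}$ satisfying
$$\sum_j|c_j|\le A,\qquad\sup_{y\in\mathbb R}\Big|\sum_jc_je^{-ijy}\Big|\le2,\qquad\sup_{t\ge0}\Big|\psi(t)-\sum_jc_jF_je^{-(x+ij\alpha)t}\Big|\le\frac\eta2,$$
where $F_j=1-|j|/J$.
\end{lemma}

The three lemmas give one step of the construction.

\begin{prop}\label{step}
Let $g$ be regular, with transform $\varphi$. Let $\eps,\eta\in(0,1/2]$ and $R\ge1$. There exist a regular $\tilde g\ge g$, with transform $\tilde\varphi$, and numbers $\tilde R\ge R+1$ and $\rho\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] $\|\tilde g-g\|_1\le2\eps$, $\ \|\tilde g-g\|_\infty\le\eta$, and $\big\|\frac d{dz}(\tilde\varphi-\varphi)\big\|_{H^{1-\eta}}\le\eta$.
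\item[(ii)] $|\tilde\varphi(s)-\varphi(s)|\le\eta$ whenever $d(s)\ge\eta$.
\item[(iii)] Suppose that $f\in L^1(\Sb)$ satisfies $|\hat f(s)-\tilde\varphi(s)|\le\rho$ whenever $d(s)\ge\rho$. Then for every $\psi\in\T_R$ there are $\psi_0,\psi_1,\psi_2\in\T_{\tilde R}$, with $|\psi_0(t)|\le\eta t$, such that for all polynomials $P$
\begin{equation}\label{key}
\eps\langle\psi,P'(f)\rangle=2\langle\psi_0,P(f)\rangle+\eta\langle\psi_1,P'(f)\rangle+\eta\langle\psi_2,P''(f)\rangle .
\end{equation}
\end{enumerate}
\end{prop}

The added mass is at most $2\eps$, however large $R$ is and however small $\eta$ is. This is what allows the step to be iterated.

\begin{remark}
Here is an informal explanation of \eqref{key}. To first order, $P(g+h)=P(g)+P'(g)*h$. If $h$ is a remote train of narrow, widely spaced spikes of total mass $\eps$, then the last term consists of separated copies of $P'(g)$, and a bounded test function can read them. A single train would produce fingers of length about $\eps$, which could run into the image of $\varphi$. We therefore use $M$ trains of mass $\eps/M$, with slightly different periods and very different time scales. Their effects on \eqref{key} add up. Their fingers add up only at $s=0$, where there is always room by \eqref{reg}.
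\end{remark}

\section{An alias-free law with invisible trends}

Fix $N>0$ and $\delta\in(0,1]$. For $n\ge1$ and $k\geq0$ put
$$\eps_n=2^{-n-2}\delta,\qquad V_{n,k}=\prod_{j=n}^{n+k-1}\frac4{\eps_j}\qquad(V_{n,0}=1).$$
Start from the density $g_1$ in \eqref{g1} and $R_1=1$. At stage $n$, choose $\eta_n>0$ such that
\begin{equation}\label{eta}
\eta_n\le\frac{\eps_n}{8nV_{n+1,n+1}},\qquad\eta_n\le2^{-n}c(g_k)\ \ (k\le n),\qquad\eta_n\le2^{-n}\rho_k\ \ (k<n).
\end{equation}
Apply Proposition \ref{step} to $(g_n,\eps_n,\eta_n,R_n)$, and call the result $(g_{n+1},R_{n+1},\rho_n)$. By part (i), $g_n$ converges in $L^1(\Sb)$ and uniformly to a bounded continuous function $g\ge g_1$, with $\|g-g_1\|_1\le\delta/2$. Write $\varphi_n=\hat g_n$ and $\varphi=\hat g$.

\begin{prop}\label{inj}
The function $\varphi$ is one-to-one on $\Delta$, and $d\varphi/dz\in H^p$ for every $0<p<1$.
\end{prop}

\noindent{\bf Proof: } Let $s,s'$ be distinct nonzero points of $\Delta$. If $k$ is large, then $d(s),d(s')\ge\eta_n$ for all $n\ge k$. By \eqref{reg}, Proposition \ref{step}(ii) and \eqref{eta},
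$$|\varphi(s)-\varphi(s')|\ge c(g_k)|z-z'|-2\sum_{n\ge k}\eta_n\ge c(g_k)\big(|z-z'|-2^{2-k}\big),$$
and this is positive for large $k$. The value $\varphi(0)$ is taken only at $0$, because $g>0$.

Given $p<1$, we have $p\le1-\eta_n$ for large $n$, and then $\|\frac d{dz}(\varphi_{n+1}-\varphi_n)\|_{H^p}^p\le\eta_n^p$. These numbers are summable, and each $d\varphi_n/dz$ is bounded. Hence $d\varphi/dz\in H^p$. \qed

\medskip

For each $n$, Proposition \ref{step}(ii) and \eqref{eta} give $|\varphi-\varphi_{n+1}|\le\sum_{k>n}\eta_k\le\rho_n$ on $\{d\ge\rho_n\}$. So part (iii) applies to $f=g$ at every stage. That is, for every $\psi\in\T_{R_n}$ there are $\psi_0,\psi_1,\psi_2\in\T_{R_{n+1}}$, with $|\psi_0(t)|\le\eta_nt$, such that for all $P$
\begin{equation}\label{keyn}
\langle\psi,P'(g)\rangle=\frac2{\eps_n}\langle\psi_0,P(g)\rangle+\frac{\eta_n}{\eps_n}\langle\psi_1,P'(g)\rangle+\frac{\eta_n}{\eps_n}\langle\psi_2,P''(g)\rangle .
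\end{equation}
The later stages allow us to remove the derivatives from the right-hand side.

\begin{prop}\label{repr}
Let $n\geq1$, $0\le k\le n$ and $\psi\in\T_{R_n}$. There is $\chi\in C_0$ with $\|\chi\|_\infty\le V_{n,k}$ such that
$$\langle\psi,P^{(k)}(g)\rangle=\langle\chi,P(g)\rangle\qquad\text{for all polynomials }P.$$
\end{prop}

\noindent{\bf Proof: } Call an \emph{atom of order $k$} any functional
$$P\mapsto V_{n,k}^{-1}\langle\psi,P^{(k)}(g)\rangle,\qquad n\ge\max(k,1),\quad\psi\in\T_{R_n}.$$
Let $k\ge1$ and apply \eqref{keyn} to $P^{(k-1)}$. This expresses the atom as a combination of three atoms, with index $n+1$ and orders $k-1$, $k$ and $k+1\le n+1$. The coefficients are positive, and by \eqref{eta} they satisfy
$$\frac{2V_{n+1,k-1}}{\eps_nV_{n,k}}=\frac12,\qquad\frac{\eta_nV_{n+1,k}}{\eps_nV_{n,k}}\le\frac18,\qquad\frac{\eta_nV_{n+1,k+1}}{\eps_nV_{n,k}}\le\frac18 .$$
Repeat this substitution in all atoms of positive order, and leave those of order zero unchanged. After $r$ rounds, the atoms of positive order have total weight at most $(3/4)^r$, and those of order zero have total weight at most $1$.

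For fixed $P$, every atom is bounded by the largest total variation of the finitely many nonzero measures $P^{(j)}(g)$. So the contribution of the atoms of positive order tends to zero as $r\to\infty$. The weighted test functions of the atoms of order zero form an absolutely convergent series in $C_0$. This series does not depend on $P$, and its sum has norm at most $1$. Multiplying the sum by $V_{n,k}$ gives $\chi$. \qed

\begin{theorem}\label{main}
Let $\Sb=(0,\infty)$ or $\Sb=\{1,2,\ldots\}$, let $N>0$ and let $0<\delta\le1$. There is a strictly positive, bounded and continuous probability density $g$ on $\Sb$, at $L^1$ distance at most $\delta$ from the density \eqref{g1}, with the following properties.
\begin{enumerate}
\item[(a)] The transform $\hat g$ is one-to-one on $\Delta$, and $d\hat g/dz\in H^p$ for every $0<p<1$.
\item[(b)] Let $T,\sigma>0$, and let $m_0$ be a real continuous function on $[0,T]$ with $m_0(0)=0$. There is a real $m\in C_0$ such that
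$$\sup_{0\le t\le T}|m(t)-m_0(t)|\le\sigma\qquad\text{and}\qquad\E m(\tau_n)=0\quad\text{for all }n\ge0.$$
\item[(c)] The space $\mathcal B(g)$ contains no nonzero $u$ with $\int_\Sb t|u(t)|\,dt<\infty$. In particular, $\mathcal B(g)$ has infinite codimension in $L^1(\Sb)$, and the gaps have infinite mean.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof: } We work with the function $g$ constructed above. Dividing it by $\|g\|_1$ at the end changes neither (a) nor the span of its powers, and gives a density within $2\|g-g_1\|_1\le\delta$ of $g_1$. Part (a) is Proposition \ref{inj}.

Fix a real $s>0$. For all large $n$, the function $\psi(t)=e^{-st}$ belongs to $\T_{R_n}$. Write \eqref{keyn} for this function, and apply Proposition \ref{repr} to the last two terms. We obtain $\chi_n\in C_0$ such that $P'(\varphi(s))=\langle\chi_n,P(g)\rangle$ for all $P$, and by \eqref{eta}
$$|\chi_n(t)|\le\frac{\eta_n}{\eps_n}\big(2t+V_{n+1,1}+V_{n+1,2}\big)\le\frac{1+t}{4n}.$$
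On the other hand, differentiating $\langle e^{-st},P(g)\rangle=P(\varphi(s))$ in $s$ gives
$$\langle te^{-st},P(g)\rangle=-\varphi'(s)P'(\varphi(s)).$$
Hence $te^{-st}+\varphi'(s)\chi_n(t)$ annihilates every $P(g)$. Since $g$ is real, so does its real part, which we call $m_{s,n}$. Thus $m_{s,n}\in C_0$ is invisible, it vanishes at $0$, and
\begin{equation}\label{approx}
|m_{s,n}(t)-te^{-st}|\le|\varphi'(s)|\,\frac{1+t}{4n},\qquad t\ge0.
\end{equation}

By the Stone--Weierstrass theorem, the functions $e^{-st}$, $s>0$, span a dense subspace of $C[0,T]$. Therefore the functions $te^{-st}$ span a dense subspace of $\{m_0\in C[0,T]:m_0(0)=0\}$. Together with \eqref{approx}, this proves (b).

Let $u\in\mathcal B(g)$ satisfy $\int t|u|<\infty$. Then $\int m_{s,n}u=0$, and letting $n\to\infty$ in \eqref{approx} gives $\int te^{-st}u(t)\,dt=0$. This holds for all $s>0$, so $u=0$. The last two assertions of (c) follow because the functions with finite first moment form an infinite-dimensional space, and because $g\in\mathcal B(g)$. \qed

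\begin{corollary}\label{cor}
There is a power series $\varphi(z)=\sum_{n\ge1}g(n)z^n$, with positive coefficients of sum $1$, which is one-to-one on $|z|\le1$, whose derivative lies in $H^p$ for all $p<1$, and which does not generate $\ell^1$. The function $z$ is not even in the weak$^*$ closure of the polynomials in $\varphi$, for the duality $\ell^1=c_0^*$.
\end{corollary}

\noindent{\bf Proof: } Use Theorem \ref{main}(b) in DT with $m_0(t)=t$, $T=1$ and $\sigma=1/2$. The sequence $(m(n))_{n\ge0}$ belongs to $c_0$, annihilates all polynomials in $\varphi$, and has $m(1)\ne0$. \qed

\subsection{Conclusions}

\begin{itemize}
\item A one-to-one transform excludes aliasing of stationary covariances. It does not exclude aliasing of trends in the mean, even for continuous trends that tend to zero.
\item The condition $d\hat g/dz\in H^1$ of \cite{NSS} cannot be dropped, nor replaced by membership in all $H^p$ with $p<1$.
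\item The result concerns the mean responses \eqref{means}, and we make no claim about the joint law of the responses. For binary responses with success probability $\frac12+m(\tau_n)$, where $m$ is invisible and $|m|\le\frac12$, each single response has the law of a fair coin.
\item In DT, a finite mean makes $d\hat g/dz$ bounded, so by \cite{NSS} every counterexample has infinite mean. We do not know whether a counterexample with finite mean exists in CT.
\end{itemize}

\section{Appendix}

\subsection{Proofs of the lemmas}

We begin with an observation. Let $D$ be a half-disc $\{\re s\ge0,\ |s-i\theta_0|\le r\}$, let $\Phi$ be analytic near $D$, and let $b\neq0$. Then
\begin{equation}\label{ray}
\text{if }\re(-\Phi'/b)>0\text{ on }D\text{ and }i\theta\in D,\text{ the ray }\Phi(i\theta)+(0,\infty)b\text{ misses }\Phi(D).
\end{equation}
Indeed, for $s\in D$, integration along a segment gives $\Phi(s)-\Phi(i\theta)=-(s-i\theta)bw$ with $\re w>0$. If this were $yb$ with $y>0$, then $s-i\theta=-y/w$ would have negative real part.

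\vskip0.2cm

\noindent{\bf Proof of Lemma \ref{short}:} Choose disjoint small half-discs $D_\theta$, centered at the points $i\theta$ and not containing $0$, on which $\re(-\varphi'/e_\theta)>0$. If $\ell$ is small, a segment $I_\omega$ with $|\omega-\theta|\le\ell$ lies in a small neighborhood of $\varphi(i\theta)$. By \eqref{reg}, it then lies in $\{|w|<\varphi(0)\}$, and it misses both $\varphi(\Delta\setminus D_\theta)$ and the segments attached near the other frequencies of $\Theta$. By \eqref{ray}, it meets $\varphi(D_\theta)$ only at its base.

Two segments attached near the same $\theta$ have the same direction and different bases. If they met, one would contain the base of the other. That base is a point of $\varphi(\Delta)$, so this has just been excluded. \qed

\vskip0.2cm

\noindent{\bf Proof of Lemma \ref{finger}:} Put $\Theta_0=\Theta\cup\{0\}$ and $I_0=\varphi(0)+[0,b_0]$, so that
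$$\varphi_L(s)=\varphi(s)+h_L(s),\qquad h_L(s)=\sum_{\theta\in\Theta_0}b_\theta\,q_L(s-i\theta).$$
This function is analytic in $z$ near the closed disc. Constants below do not depend on $L$.

We have $a_0=\int tg(t)\,dt>0$. By \eqref{reg}, the segment $I_0$ meets $\varphi(\Delta)$ only at its base. It also misses the other segments. We claim that
\begin{equation}\label{trans}
\operatorname{dist}(\varphi(s),I_\theta)\ge c\,d(s-i\theta),\qquad s\in\Delta,\ \theta\in\Theta_0 .
\end{equation}
Near $i\theta$ this holds because $\varphi(s)-\varphi(i\theta)=-a_\theta(s-i\theta)+O(|s-i\theta|^2)$, and the direction $-b_\theta/a_\theta$ makes a positive angle with the closed right half-plane. Away from $i\theta$ it holds by compactness.

Let $r=L^{-2/3}$ and $r'=L^{-5/6}$. Say that $s$ is \emph{close to} $\theta\in\Theta_0$ if $d(s-i\theta)\le r'$. By \eqref{q1},
\begin{equation}\label{where}
\begin{cases}
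\operatorname{dist}(\varphi_L(s),I_\theta)=O(r')&\text{if $s$ is close to }\theta,\\
h_L(s)=O(L^{-1}\log L)=o(r')&\text{if $s$ is close to no }\theta\in\Theta_0 .
\end{cases}
\end{equation}
We prove that $\varphi_L$ separates two distinct points $s,s'$ by considering three cases.

\smallskip
\noindent{\bf Both points within distance $r$ of the same $i\theta$, $\theta\in\Theta_0$.} Put $\zeta=s-i\theta+e^{-L}$. Both points lie in the half-disc $\{\re\zeta>0,\ |\zeta|<2r\}$, on which $\varphi_L$ is analytic for large $L$. Since $K(\zeta)=1/\zeta+O(1)$ there, \eqref{q2} gives
\begin{equation}\label{local}
-\varphi_L'(s)=a_\theta+\frac{b_\theta}{L\zeta}+O(r).
\end{equation}
Consequently,
$$-\frac1{a_\theta}\,\frac{d\varphi_L}{d\log\zeta}=\zeta+\frac{b_\theta}{La_\theta}+O(r^2).$$
This has positive real part for large $L$, because $r^2=o(1/L)$. The variable $\log\zeta$ ranges over a half-strip, which is convex. An analytic function whose derivative has positive real part on a convex domain is one-to-one, as one sees by integrating along segments (the Noshiro--Warschawski criterion). So $\varphi_L$ is one-to-one with nonzero derivative on the half-disc. Taking $\zeta=e^{-L}$ in \eqref{local} gives the last assertion of the lemma.

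\smallskip
\noindent{\bf The point $s$ close to $\theta$, and $d(s'-i\theta)>r$.} If $s'$ is close to another frequency, then $\varphi_L(s)$ and $\varphi_L(s')$ are within $O(r')$ of two disjoint segments. Otherwise, \eqref{trans} and \eqref{where} show that $\varphi_L(s')$ is at distance at least $cr/2$ from $I_\theta$, while $\varphi_L(s)$ is at distance $O(r')=o(r)$ from it. In both situations the values differ.

\smallskip
\noindent{\bf Neither point close to a frequency of $\Theta_0$.} Then $z$ and $z'$ are at distance at least $c_1r'$ from all the $z_\theta$. If $|z-z'|\le c_1r'/2$, then \eqref{q3} gives $|dh_L/dz|=O(L^{-1/6})$ on the chord from $z$ to $z'$. If $|z-z'|>c_1r'/2$, we use \eqref{where}. Either way,
$$|h_L(s)-h_L(s')|=o(1)\,|z-z'|$$
uniformly, and \eqref{reg} shows that the values differ. The same bound on $dh_L/dz$ shows that $d\varphi_L/dz\ne0$ at such points.

\smallskip
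Up to exchanging $s$ and $s'$, these cases are exhaustive. Hence $g+B\kappa_L$ is regular.

Now let $\omega\in\Theta'$. The segment $\varphi_L(i\omega)+[0,1]b_\omega$ converges to $I_\omega$, and $\varphi_L(0)\ge\varphi(0)$. So for large $L$ these segments are pairwise disjoint and lie in $\{|w|<\varphi_L(0)\}$. On a small fixed half-disc $D$ centered at $i\omega$, we have $\varphi_L'\to\varphi'$ uniformly. Thus $\re(-\varphi_L'/b_\omega)>0$ on $D$, and by \eqref{ray} the segment meets $\varphi_L(D)$ only at its base. Finally, by \eqref{where}, $\varphi_L(\Delta\setminus D)$ lies within $o(1)$ of the compact set
$$\varphi\big(\overline{\Delta\setminus D}\big)\cup\bigcup_{\theta\in\Theta_0}I_\theta,$$
which is disjoint from $I_\omega$. This proves admissibility. \qed

\vskip0.2cm

\noindent{\bf Proof of Lemma \ref{period}:} All estimates in this proof are uniform over $\psi\in\T_R$. We have $|\psi(t)|\le Re^{-t/R}$, and hence
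$$|(1-e^{-xt})\psi(t)|\le xR^2\le\eta/4 .$$
For $0<\alpha\le1$, periodize the even extension of $\psi$:
$$p(t)=\sum_{l\in\mathbb Z}\psi\big(|t+2\pi l/\alpha|\big)=\sum_{j\in\mathbb Z}c_je^{-ij\alpha t},\qquad c_j=\frac\alpha\pi\int_{Z_R}\frac s{s^2+j^2\alpha^2}\,\gamma(ds).$$
Here $|c_j|\le C_R\,\alpha/(1+j^2\alpha^2)$. So $\sum_j|c_j|\le A$ for some $A\geq1$ depending only on $R$.

As $\alpha\to0$, we have $c_0\to0$ and $\sup_{|t|\le\pi/\alpha}|p(t)-\psi(|t|)|\to0$. By periodicity, $\sup|p|\le1+o(1)$. Since $x$ is fixed, it follows that $\sup_{t\ge0}e^{-xt}|p(t)-\psi(t)|\to0$. Fix $\alpha$, with $\alpha/\pi$ irrational, so small that $\sup|p|\le3/2$ and that both this last supremum and $|c_0|$ are at most $\eta/12$.

Then choose $J$ so large that $\sum_j|c_j|\min(1,|j|/J)\le\eta/12$. Each of the sums
$$\sum_{0<|j|<J}c_je^{-ij\alpha t}\qquad\text{and}\qquad\sum_{0<|j|<J}c_jF_je^{-ij\alpha t}$$
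differs from $p(t)$ by at most $\eta/6$. The first is therefore bounded by $2$. The second, multiplied by $e^{-xt}$, differs from $\psi(t)$ by at most $\eta/6+\eta/12+\eta/4=\eta/2$. \qed

\subsection{Proof of Proposition \ref{step}}

Let $A$ be given by Lemma \ref{period} and put $\lambda=\eta/(6A)$. Choose $0<x\le\eta/(4R^2)$ with $x\sup_{\re s\geq0}|\varphi'(s)|<\lambda/2$. Take $\alpha$ and $J$ from that lemma. Throughout, $j$ ranges over $0<|j|<J$, and $s_j=x+ij\alpha$. The points $ij\alpha$ are distinct and nonzero in $\Delta$, because $\alpha/\pi$ is irrational.

We shall add to $g$ finitely many terms $B\kappa_L$. For fixed $B$, as $L\to\infty$, such a term tends to zero uniformly. By \eqref{q3}, the $z$-derivative of its transform tends to zero in $H^{1-\eta}$. Thus the last two bounds in (i) hold provided each $L$ is large enough, which we assume from now on.

\vskip0.2cm
\noindent{\bf Step 1: turning the normals.} Let $\beta_j\in[-\pi,\pi]$ be an argument of $a_{j\alpha}$. Since $g$ is real, we can take $\beta_{-j}=-\beta_j$. By Lemma \ref{short}, the family $b_{j\alpha}=b\,e^{2i\beta_j/3}$ is admissible for small $b>0$. With $b_0=\sum_j|b_{j\alpha}|$, the polynomial $B$ is nonnegative. Lemma \ref{finger} then gives a regular function whose normal at $ij\alpha$ has argument as close as we like to $2\beta_j/3$.

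Repeat the operation with the directions $e^{i\beta_j/3}$. Since $|\beta_j/3|\le\pi/3$, we obtain a regular $g_*\ge g$, with transform $\varphi_*$, such that
$$\re\big(-\varphi_*'(ij\alpha)\big)>0\ \text{ for all }j,\qquad\|g_*-g\|_1<\tfrac12\min(\eps,\lambda).$$
Every $h\in L^1(\Sb)$ satisfies $\int_0^\infty|\hat h'(u+i\theta)|\,du\le\|h\|_1$ for all real $\theta$. So the image under $\varphi_*$ of the segment from $ij\alpha$ to $s_j$ has length less than $\lambda$.

\vskip0.2cm
\noindent{\bf Step 2: adding the trains of spikes.} Apply Lemma \ref{short} to $g_*$, the frequencies $j\alpha$ and the directions $e_{j\alpha}=1$. It gives a number $\ell$. Fix an integer $M$ with $\eps/M<\min(\ell,\lambda)$. Choose distinct numbers $\alpha_1,\ldots,\alpha_M$ so close to $\alpha$ that $J|\alpha_k-\alpha|\le\ell$, and that the image under $\varphi_*$ of each broken line
\begin{equation}\label{broken}
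ij\alpha_k\ \longrightarrow\ x+ij\alpha_k\ \longrightarrow\ s_j
\end{equation}
has length less than $\lambda$. The whole family $b_{j\alpha_k}=\eps F_j/M$ is admissible for $g_*$.

Let $F(y)=1+\sum_jF_je^{ijy}\ge0$ be the Fej\'er kernel, and set
$$\tilde g(t)=g_*(t)+\frac\eps M\sum_{k=1}^MF(\alpha_kt)\,\kappa_{L_k}(t).$$
The numbers $L_1,\ldots,L_M$ are chosen in this order, each large in terms of everything chosen before it. In particular,
\begin{equation}\label{scales}
1/L_1<\min(x,\eta),\qquad1/L_{k+1}<e^{-L_k}.
\end{equation}
At the $k$th addition we apply Lemma \ref{finger} with $b_0=\eps/M$, with $\Theta=\{j\alpha_k\}_j$, and with $\Theta'$ the set of frequencies not yet used. The unused family stays admissible, so the process continues and $\tilde g$ is regular.

By \eqref{q1}, the $k$th term has mass at most $\eps/M+O(1/L_k)$. Hence $\|\tilde g-g\|_1\le2\eps$, which completes (i).

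Suppose that $d(s)\ge\eta$. Apart from at most one point $ij\alpha_k$, all these points and $0$ are at a distance from $s$ that is bounded below independently of $s$ and of the $L_k$. So \eqref{q1} and $|q_L|\leq 1$ give
$$|\tilde\varphi(s)-\varphi(s)|\le\lambda/2+\eps/M+O(1/L_1)\le\eta .$$
This is (ii).

\vskip0.2cm
\noindent{\bf Step 3: the shape of the fingers.} Put
$$u_{jk}=1/L_k+ij\alpha_k,\qquad v_{jk}=e^{-L_k}+ij\alpha_k .$$
Let $\Gamma_{jk}$ be the part of the line \eqref{broken} from $v_{jk}$ to $s_j$. It contains the segment $[v_{jk},u_{jk}]$. We claim that, if the $L_k$ are large enough, then $\Phi=\tilde\varphi$ satisfies
\begin{equation}\label{shape}
\Big|\Phi(v_{jk})-\Phi(u_{jk})-\frac{\eps F_j}M\Big|<\frac\lambda M,\qquad\int_{[v_{jk},u_{jk}]}|\Phi'|\,|ds|<\frac2M,\qquad\int_{\Gamma_{jk}}|\Phi'|\,|ds|<3\lambda .
\end{equation}
To see this, split $\tilde\varphi$ into three parts.
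\begin{itemize}
\item The function $\varphi_*$ has variation less than $\lambda$ on $\Gamma_{jk}$, and variation $O(1/L_k)$ on $[v_{jk},u_{jk}]$.
\item The term $(\eps F_j/M)\,q_{L_k}(s-ij\alpha_k)$ has variation at most $\eps/M$ on the horizontal part of $\Gamma_{jk}$, and $O(1/L_k)$ on the vertical part. By \eqref{q1}, its increment from $u_{jk}$ to $v_{jk}$ tends to $\eps F_j/M$ as $L_k\to\infty$.
\item All the remaining terms have derivative $O(1/L_1)$ on $\Gamma_{jk}$, by \eqref{q3}.
\end{itemize}
The implied constants do not depend on $L_1,\ldots,L_M$, so the claim follows.

There are finitely many inequalities in \eqref{shape}. They are strict, and they involve only a compact subset of the open half-plane. The set $\{d\ge\rho\}$ contains $\{\re s\ge\rho\}$. By Cauchy's estimates, we can therefore choose $\rho$ so small that \eqref{shape} holds for $\Phi=\hat f$ whenever $f$ is as in (iii). Choose also
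$$\tilde R\ge\max\big(MA,\ (R+A+1)/\eta\big)$$
so large that $Z_{\tilde R}$ contains all the paths $\Gamma_{jk}$.

\vskip0.2cm
\noindent{\bf Step 4: the identity.} Fix such an $f$, and let $\Phi=\hat f$. Let $\psi\in\T_R$ have the coefficients $c_j$ of Lemma \ref{period}, and put $\psi^*(t)=\sum_jc_jF_je^{-s_jt}$. Define
$$\psi_0(t)=\frac12\sum_{j,k}c_j\big(e^{-v_{jk}t}-e^{-u_{jk}t}\big)=\frac12\sum_{k=1}^M\Big(\sum_jc_je^{-ij\alpha_kt}\Big)\int_{e^{-L_k}}^{1/L_k}te^{-yt}\,dy .$$
By \eqref{scales}, the intervals of integration are disjoint. The inner sums are bounded by $2$. Hence
$$|\psi_0(t)|\le1-e^{-t/L_1}\le\min(1,\eta t).$$
The measure representing $\psi_0$ has total variation at most $MA$, so $\psi_0\in\T_{\tilde R}$.

For any polynomial $P$, integration along $\Gamma_{jk}$ gives
\begin{align*}
P(\Phi(v_{jk}))-P(\Phi(u_{jk}))&=\big(\Phi(v_{jk})-\Phi(u_{jk})\big)P'(\Phi(s_j))\\
&\quad+\int_{u_{jk}}^{v_{jk}}\Big(\int_{s_j}^sP''(\Phi(\zeta))\,\Phi'(\zeta)\,d\zeta\Big)\Phi'(s)\,ds .
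\end{align*}
By \eqref{shape}, the coefficient of $P'(\Phi(s_j))$ is within $\lambda/M$ of $\eps F_j/M$. The last term is the integral of $P''\circ\Phi$ against a measure on $\Gamma_{jk}$, which does not depend on $P$ and has total variation at most $6\lambda/M$. Multiply by $c_j$, sum over $j$ and $k$, and use \eqref{pair}. We obtain
$$2\langle\psi_0,P(f)\rangle=\eps\langle\psi^*,P'(f)\rangle+\langle r_1,P'(f)\rangle+\langle r_2,P''(f)\rangle .$$
Here $r_1$ and $r_2$ are Laplace transforms of measures on $Z_{\tilde R}$ that do not depend on $P$. Their total variations are at most $A\lambda=\eta/6$ and $6A\lambda=\eta$, respectively. Thus \eqref{key} holds with
$$\psi_1=\frac{\eps(\psi-\psi^*)-r_1}\eta,\qquad\psi_2=-\frac{r_2}\eta .$$
Since $\|\psi-\psi^*\|_\infty\le\eta/2$, both functions are bounded by $1$. Their representing measures have total variations at most $(R+A+1)/\eta$ and $1$. So both belong to $\T_{\tilde R}$, and (iii) is proved. \qed

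\end{document}
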